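# Nonuniform support recovery by Orthogonal Matching Pursuit when the noise depends on the measurement matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much noise Orthogonal Matching Pursuit (OMP) tolerates when the signal is fixed but the noise may depend on the matrix. Consider $m$ Gaussian measurements of a fixed $s$-sparse signal in $\mathbb R^n$ whose nonzero entries have magnitude at least one. For noise independent of the matrix, Lin and Li (2013) showed that $O(s\log n)$ measurements allow noise of constant $l_2$ norm. We show that without independence the tolerance is $m/s^{5/2}$, up to logarithmic factors, in essentially the whole range $s\log n\ll m\ll s^2$. This level is tolerated for every fixed signal, and it cannot be improved for signals whose nonzero entries have equal magnitudes. Near $m=s^2$ the tolerance jumps from $s^{-1/2+o(1)}$ to a constant. Thus noise of norm $\varepsilon$ costs about $\min\{\varepsilon s^{5/2},s^2\}$ measurements.

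*Keywords:* Orthogonal Matching Pursuit; Compressed sensing; Nonuniform support recovery; Adversarial noise

## 1. Introduction

A basic task in compressed sensing is to find the support $T$ of an $s$-sparse vector $x\in\mathbb R^n$ from
$$y=Ax+z,$$
where $A$ is an $m\times n$ matrix and $z$ is noise. Write $x_{\min}=\min_{i\in T}|x_i|$. We say that OMP *succeeds* if its first $s$ selections are the elements of $T$. The known guarantees for random $A$ are of two kinds.

- Uniform guarantees cover all signals and all small noise vectors at once. They rest on incoherence [3] or restricted isometry [13], and use about $s^2\log n$ measurements.
- Nonuniform guarantees fix the signal before $A$ is drawn. Tropp and Gilbert [12] showed that $O(s\log n)$ measurements suffice when $z=0$. Random noise is treated in [7,8].

Lin and Li [10] proved two nonuniform results for $\|z\|_2\le cx_{\min}$. The first covers Bernoulli and Gaussian matrices with $m=O(s\log n)$, and requires $z$ to be independent of $A$. The second covers partial Fourier matrices with $m=O(s(s+\log(n-s)))$, and its proof makes no use of independence. Rounding and calibration errors do depend on $A$, so it is natural to ask what becomes of the first result without that hypothesis. In other words, for a fixed signal, how large is
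$$R(A,x)=\inf\{\|z\|_2/x_{\min}:\ \text{OMP does not succeed on }Ax+z\}\,?$$

Our first contribution is the bound $R(A,x)\ge cm/(s^{5/2}\log s)$ for every fixed signal, when $A$ is Gaussian and $Cs\log n\le m\le Cs^2$.

Our second and main contribution is a matching upper bound, up to logarithms, for *flat* signals, whose nonzero entries have equal magnitudes. In particular, independence cannot be dropped. For constant noise, a fixed signal can require $s^{2-o(1)}$ measurements.

The closest negative results that we know allow the signal itself to depend on $A$. Rauhut [11] showed that OMP fails on some such signal when $m$ is below order $s^{3/2}$. Chen, Li, Tian and Zhu [5] showed that recovery with an $l_\infty$ error guarantee needs order $s^2$ measurements when both signal and noise depend on $A$. Our obstruction is specific to OMP, since basis pursuit followed by thresholding tolerates $\|z\|_2\le cx_{\min}$ with $O(s\log n)$ measurements [4].

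The exponent $5/2$ has a simple explanation. Along a given order of selection, a wrong column wins with probability about $e^{-cm/s}$. The noise must therefore make about $e^{m/s}$ orders available, by reversing $H\approx m/s$ near-ties. The $H$ closest ties have gaps about $H/(s\sqrt m)$, so this takes noise of norm $H^{3/2}/(s\sqrt m)=m/s^{5/2}$. The difficulty is to prove that these reversals are not forgotten.

We borrow the decoupling of the wrong columns from [12]. The Brownian normalization of correlations comes from [7], where it is applied to the wrong columns. Lemma 6.2 is a discrete analogue of quadratic growth and nondegeneracy in the obstacle problem [2]. Related particle systems are studied at the macroscopic scale in [1].

Sections 2 and 3 collect the facts needed about the algorithm and the matrix. Section 4 states the results, and Sections 5 and 6 prove them.

Throughout, $A_i$ is a column of $A$, and $P_S$ is the orthogonal projection onto the span of the columns indexed by $S$. Unmarked norms are Euclidean or operator norms. We write $\gamma$ for standard Gaussian measure and $\Phi$ for the normal distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line. By scaling and changing signs of columns, we assume in all proofs that $x\ge0$ and $x_{\min}=1$.

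## 2. Orthogonal Matching Pursuit

OMP starts from $S=\emptyset$ and repeatedly adds to $S$ an index maximizing $|\langle A_i,(I-P_S)y\rangle|$. For $S\subset T$ put
$$r(S)=(I-P_S)Ax,\qquad h_i(S)=\langle A_i,r(S)\rangle,\qquad W(S)=\operatorname{span}\{Ax,\ A_k:k\in S\}.$$

**Lemma 2.1.** *Suppose $\|A_T^*A_T-I\|\le\delta\le1/10$. Let $S\subsetneq T$, $U=T\setminus S$ and $G=A_U^*(I-P_S)A_U$. Then*
$$\|G-I\|\le\delta,\quad \|P_SA_U\|\le2\delta,\quad h_U(S)=Gx_U,\quad \|r(S)\|^2=x_U^*Gx_U .$$
*Suppose also that $\|z\|\le1/20$, and that every $j\notin T$ satisfies $\|A_j\|\le2$ and*
$$|\langle A_j,r(S)\rangle|\le\|r(S)\|/(4\sqrt s).\tag{2.1}$$
*If OMP has selected $S$, then its next selection lies in $U$.*

**Proof.** The first claims hold because $G^{-1}$ is a principal submatrix of $(A_T^*A_T)^{-1}$ and $\|A_S^*A_U\|\le\delta$. They give $\max_{i\in U}|h_i(S)|\ge0.9\max\{1,\|r(S)\|/\sqrt s\}$. The noise changes each correlation by at most $1/10$, and the last claim follows. $\square$

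**Lemma 2.2.** *Let $S\subset S'\subsetneq T$, $r=r(S)$ and $r'=r(S')$. Then $r'/\|r'\|^2-r/\|r\|^2$ lies in $W(S')\cap W(S)^\perp$ and has squared norm $\|r'\|^{-2}-\|r\|^{-2}$. If $S'=S\cup\{k\}$ and $q$ is the unit vector along $(I-P_S)A_k$, then*
$$r'=r-\beta q,\qquad \beta=h_k(S)/\|(I-P_S)A_k\|.$$

**Proof.** Both residuals are orthogonal to the columns in $S$, and $\langle r,r'\rangle=\|r'\|^2$. The last formula is one step of Gram–Schmidt. $\square$

## 3. Gaussian measurement ensembles

From now on the entries of $A$ are independent $N(0,1/m)$ variables. We use two standard facts.

**(G1)** [6] With probability at least $1-2e^{-\lambda}$, the singular values of $A_T$ are within $(\sqrt s+\sqrt{2\lambda})/\sqrt m$ of one.

**(G2)** (Sudakov's inequality and Gaussian concentration [9].) Let $N$ fixed vectors have norms at most $D$ and mutual distances at least $d$. With probability at least $1-e^{-\lambda^2/2}$, one of them has inner product at least $(cd\sqrt{\log N}-\lambda D)/\sqrt m$ with $A_j$.

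Consider a rule that selects distinct indices $k_0,k_1,\dots$ from $T$. Put $S_t=\{k_0,\dots,k_{t-1}\}$, and let $\Pi_t$ be the projection onto $W(S_t)^\perp$. Let $\mathcal F_t$ be generated by $Ax$, the first $t$ selections and their columns, the matrix $(I-\Pi_t)A_T$, and any coins already tossed. The rule is *adapted* if $k_t$ is determined by $\mathcal F_t$ and a fresh coin. Adding that coin and $A_{k_t}$ to $\mathcal F_t$ gives $\mathcal F_t^+$.

**Lemma 3.1.** *Fix an adapted rule. Given $\mathcal F_t$, the vectors $\Pi_tA_i$, $i\in T\setminus S_t$, are distributed as independent $N(0,\Pi_t/m)$ vectors conditioned on $\sum x_i\Pi_tA_i=0$.*

*Put $U=T\setminus S_{t+1}$ and $\hat x=x_U/\|x_U\|$, and let $r,r',\beta$ refer to the step from $S_t$ to $S_{t+1}$. Given $\mathcal F_t^+$, the vector $h_U(S_{t+1})$ is Gaussian. Its mean is $\|r'\|^2\|r\|^{-2}h_U(S_t)$ plus a multiple of $\hat x$, and its covariance is*
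$$\sigma^2(I-\hat x\hat x^*),\qquad (m\sigma^2)^{-1}=\beta^{-2}+\|r'\|^{-2}.$$

**Proof.** Given $Ax$, the columns are independent Gaussians subject to a prescribed value of $\sum x_iA_i$. Under such a constraint, the coordinates of the family in orthogonal directions are independent. Revealing the coordinates along $Ax$ therefore gives the first claim for $t=0$.

Revealing $A_{k_t}$ changes the constraint to $\sum_{U}x_i\Pi_tA_i=-x_{k_t}\Pi_tA_{k_t}$. The coordinates along $\Pi_tA_{k_t}$ give the second claim, by Lemma 2.2. The remaining coordinates give the first claim for $t+1$. $\square$

Call a coordinate $i$ of a vector $Y$ *$\mu$-close* if $|Y_i|\ge\max_k|Y_k|-\mu$. Call it *$\mu$-tied* if it is close and some other coordinate is close too.

**Lemma 3.2.** *Let $Y$ be Gaussian with covariance $\sigma^2(I-\hat x\hat x^*)$, where $\hat x\ge0$ is a unit vector. Suppose $\mu\sqrt{\log s}\le\sigma$ and $\hat x_i\le1/2$. Then*
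$$\mathbb P(i\text{ is tied})\le C\frac{\mu\sqrt{\log s}}{\sigma}\Big(\mathbb P(i\text{ is the only close index})+s^{-2}\Big).$$
*The same holds if closeness is defined without absolute values.*

**Proof.** Let $f$ be the $i$th column of $I-\hat x\hat x^*$. Write $Y=Y^0+\sigma\zeta f/\|f\|$, with $\zeta$ standard normal and independent of $Y^0$. Since $f_i\ge3/4$ and $|f_k|\le1/2$ for $k\ne i$, the functions $\phi_\pm=\pm Y_i-\max_{k\ne i}|Y_k|$ are monotone in $\zeta$, with slope at least $\sigma/4$ in absolute value.

If $i$ is tied, then $|\phi_+|\le\mu$ or $|\phi_-|\le\mu$. Each condition confines $\zeta$ to an interval of length at most $8\mu/\sigma$. The interval adjoins the half-line $\{\phi_\pm>\mu\}$, on which $i$ is the only close index. It remains to use
$$\mathbb P(b-a\le\zeta\le b)\le Ca\sqrt{\log s}\,\big(\mathbb P(\zeta>b)+s^{-2}\big)\qquad(a\sqrt{\log s}\le8).$$
The version without absolute values is proved in the same way. $\square$

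## 4. Main results

### 4.1. Arbitrary signals

**Theorem 4.1.** *There are absolute constants $c,C,C_1$ with the following property. Let $2\le s<n$ and $m\ge Cs\log n$, and fix $x$ with $s$ nonzero entries. With probability at least $1-e^{-cm/s}$,*
$$R(A,x)\ge\frac{c\,m}{s^{5/2}\log s}\quad\text{if }m<C_1s^2,\qquad R(A,x)\ge\frac1{20}\quad\text{if }m\ge C_1s^2 .$$

**Remark 4.2.** The second bound is a routine Gaussian counterpart of [10, Theorem 4.10], included for comparison. In both cases, if $\|z\|\le b_2\le x_{\min}/20$ and OMP succeeds, the stopping rule "residual norm at most $b_2$" halts it after exactly $s$ iterations.

### 4.2. Flat signals

**Theorem 4.3.** *Let $n>s$ and $s(\log s)^{250}\le m\le s^2(\log s)^{-250}$. Fix a flat signal $x$ with $s$ nonzero entries. With probability tending to one as $s\to\infty$, uniformly in $m$ and $n$,*
$$R(A,x)\le\frac{m(\log s)^{167}}{s^{5/2}}.$$
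*The noise can be taken in the range of $A_T$.*

The two theorems give the following.

**Corollary 4.4.** *Let $0<\varepsilon<1/20$. With the probabilities stated above, OMP succeeds on a fixed signal for all $\|z\|\le\varepsilon x_{\min}$ if*
$$m\ge C\big(s\log n+\min\{\varepsilon s^{5/2}\log s,\ s^2\}\big),$$
*and it fails on a fixed flat signal for some such $z$ if*
$$s(\log s)^{250}\le m\le\min\{\varepsilon s^{5/2},\ s^2\}(\log s)^{-250}.$$

**Remark 4.5.** (a) Noise of norm $s^{-1/2}x_{\min}$ already costs as many measurements as noise of constant norm, up to logarithms.

(b) Since $z$ lies in the range of $A_T$, Theorem 4.3 also produces a signal with support $T$, within distance $ms^{-5/2+o(1)}x_{\min}$ of $x$, on which noiseless OMP fails.

(c) The powers of $\log s$ are not optimized. The proof gives no efficient way to find $z$, and it does not cover Bernoulli or Fourier matrices.

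## 5. Proofs for the result on arbitrary signals

### 5.1. A counting lemma

Call a sequence $k_0,k_1,\dots$ in $T$ *$\mu$-greedy* if each $k_t$ is $\mu$-close in the vector $h_{T\setminus S_t}(S_t)$.

**Lemma 5.1.** *Suppose the entries of $x_T$ are at least $0.9$ and $\mu\sqrt{m\log s}\le1/3$, with $\mu\le 1/10$. Let $N$ be the number of $\mu$-greedy sequences, of all lengths. Then*
$$\mathbb E\big[N;\ \|A_T^*A_T-I\|\le1/10\big]\le2s^2\exp\big(Cs\mu\sqrt{m\log s}\big).$$

**Proof.** On the stated event, Lemma 2.1 shows that every step of such a sequence has two properties. First, $\sigma\ge1/(3\sqrt m)$ in Lemma 3.1. Second, $h_i>0$ at every index with $\hat x_i>1/2$. We count only sequences with these properties, which are determined adaptedly.

Fix $k_0,\dots,k_t$ and condition on $\mathcal F_t^+$. At most three indices have $\hat x_i>1/2$. The number of possible $k_{t+1}$ is at most one, plus the number of tied indices with $\hat x_i\le1/2$, plus the number of pairs of the other indices with $|h_i-h_k|\le\mu$. For such a pair, $h_i-h_k$ has variance $\sigma^2(2-(\hat x_i-\hat x_k)^2)\ge\sigma^2$. By Lemma 3.2, the expected number of extensions is thus at most $1+C\mu\sqrt{m\log s}$. There are at most $s$ choices of $k_0$, and iteration proves the lemma. $\square$

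### 5.2. Proof of Theorem 4.1

We may assume $\|A_j\|\le2$ for all $j$, since this fails with probability at most $ne^{-cm}$. The columns outside $T$ are independent of $A_T$. Given $A_T$ and $S$, condition (2.1) therefore fails for some $j$ with probability at most $2ne^{-m/(32s)}$.

If $m\ge C_1s^2$ with $C_1$ large, take a union bound over all $2^s$ sets $S$, and apply (G1) and Lemma 2.1.

Now let $m<C_1s^2$. By (G1) with $\lambda=s$, we may use Lemma 2.1 with $\delta=C\sqrt{s/m}$. Put
$$H=\Big\lceil\frac{c_1m}{s\log s}\Big\rceil,\qquad\varepsilon=\frac{c_2m}{s^{5/2}\log s},$$
where first $c_1$ and then $c_2$ is chosen small.

Given $\|z\|\le\varepsilon$, write $P_Tz=A_Ta$, so that $\|a\|\le2\varepsilon$. Round each entry of $a$ towards zero to a multiple of $\varepsilon/\sqrt H$, obtaining $a'$. The integer vector $a'\sqrt H/\varepsilon$ has $l_1$ norm at most $4H$. Hence $x'=x+a'$ belongs to a deterministic set of at most $(2s+1)^{4H}$ signals.

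We have $y=Ax'+z'$, where $\|z'\|\le4\varepsilon$ and $A_T^*z'=A_T^*A_T(a-a')$. For $S\subset T$ and $i\in T\setminus S$, Lemma 2.1 gives
$$|\langle A_i,(I-P_S)z'\rangle|\le\varepsilon/\sqrt H+10\delta\varepsilon\le C\varepsilon/\sqrt H=:\mu/2 .$$
So, as long as OMP stays in $T$, it follows a $\mu$-greedy sequence for $x'$. Note that $\mu\sqrt{m\log s}\le Cc_2c_1^{-1/2}m/s^2$.

By Lemma 5.1, the probability that (2.1) fails for some $x'$ along some such sequence is at most
$$(2s+1)^{4H}\cdot2s^2\exp\big(Cc_2c_1^{-1/2}m/s\big)\cdot2ne^{-m/(32s)}\le e^{-cm/s}.$$
Outside this event, Lemma 2.1 applied to $x'$ and $z'$, after rescaling, shows that OMP never leaves $T$. $\square$

## 6. Proofs for the result on flat signals

Here $x_T=(1,\dots,1)$ and $s$ is large. "With high probability" means with probability tending to one. Put $L=\log s$ and
$$K=\lceil L^{20}\rceil,\quad\tau_0=\lceil L^{22}\rceil,\quad\ell=\lfloor s/L^{26}\rfloor,\quad\kappa=L^{109}m/s^2,\quad H=\lceil L^{49}m/s\rceil,$$
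$$t_0=\lceil s/200\rceil,\qquad t_1=t_0+2\ell .$$
Thus $1/s\le\kappa\le L^{-141}$. Let $\mathcal E$ be the event $\|A_T^*A_T-I\|\le C\sqrt{s/m}$. By (G1), $\mathbb P(\mathcal E^c)\le2e^{-s}$.

For $|S|\le s/100$ and $i\in T\setminus S$, define the *score* and the *clock* by
$$Y_i(S)=s\sqrt m\,h_i(S)/\|r(S)\|^2,\qquad v(S)=s^2/\|r(S)\|^2 .$$
On $\mathcal E$ we have $v(S)\in[0.9s,1.1s]$. Closeness and ties now refer to scores, without absolute values. Exact equalities between scores have probability zero and are ignored.

The *random path* is the following adapted rule, run for $\lfloor s/100\rfloor$ steps. If the two highest scores differ by at most $\kappa$, the step is a *fork*, and a fair coin chooses between them. Otherwise the highest score is chosen. Given $A_T$, the possible paths are the leaves of a binary tree. We shall show that this tree reaches about $2^H$ well separated sets, each of them attainable with small noise.

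### 6.1. Lemmas on a single path

**Lemma 6.1.** *For any adapted rule there are, on an enlarged probability space, independent standard Brownian motions $B_i$, $i\in T$, with the following properties. The $v_t=v(S_t)$ are stopping times, the increments after $v_t$ are independent of $\mathcal F_t$, and $Y_i(S_t)-B_i(v_t)$ is the same for all $i\in T\setminus S_t$. With high probability, for all $t\le s/100$,*
$$|h_i(S_t)-1|\le L^{-100}\ \ (i\in T\setminus S_t),\qquad\tfrac12\le v_{t+1}-v_t\le2,\qquad|\langle A_i,q_t\rangle|\le\frac{CL}{\sqrt m}\ \ (i\in T\setminus S_{t+1}).\tag{6.1}$$
*Here $q_t$ is the vector of Lemma 2.2 for step $t$.*

**Proof.** By Lemma 3.1, given $\mathcal F_t^+$, the score increments are a common shift plus independent $N(0,v_{t+1}-v_t)$ variables centered at their average. Adding an independent common Gaussian makes them independent. Interpolate by Brownian bridges, and continue the motions of selected indices independently. The initial scores are treated in the same way, with variance $v_0$.

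With high probability,
$$|B_i(v)-B_i(v')|\le L\sqrt{1+|v-v'|}\qquad(i\in T,\ v,v'\le2s).\tag{6.2}$$
Since $\sum_{i\in T\setminus S_t}h_i(S_t)=\|r(S_t)\|^2$, we have
$$h_i(S_t)=\frac{\|r(S_t)\|^2}{s-t}+\frac{\|r(S_t)\|^2}{s\sqrt m}\big(B_i(v_t)-\bar B_t\big),$$
where $\bar B_t$ is the average over $T\setminus S_t$. On $\mathcal E$ this gives the first bound in (6.1). Hence $\beta=1+o(1)$ at every step, which gives the second. The same formula then yields $|h_i(S_{t+1})-h_i(S_t)|\le CL/\sqrt m$, and Lemma 2.2 gives the third. $\square$

On $\mathcal E$, the three largest $h_i(S)$ are at least $1-o(1)$, by Lemma 2.1. So $v_{t+1}-v_t\ge1/2$ on $\mathcal E$ for any rule that selects among the three highest scores. Whenever $v_{t+1}-v_t\ge1/2$, Lemma 3.2 gives
$$\mathbb P(\text{some index is $\mu$-tied at }S_{t+1}\mid\mathcal F_t^+)\le C\mu\sqrt L\qquad(\mu\le1/L).\tag{6.3}$$

The *depth* $d_i$ of $i$ at $S$ is the $3K$-th largest score minus $Y_i(S)$. Call $S$ *regular* if $|h_i(S)-1|\le L^{-100}$ on $T\setminus S$ and
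$$\#\{i:d_i\le d\}\le Cd^2\quad(d\ge\sqrt K),\qquad\#\{i:d_i\le d\}\ge cd^2\quad(\sqrt K\le d\le\sqrt s/2),$$
with the constants supplied by the next lemma.

**Lemma 6.2.** *With high probability, the random path is regular at all times $t_0\le t\le s/100$. Moreover, at all times $t\le s/100$, at most $2K$ indices are $1$-close.*

**Proof.** Regard the $B_i$ as particles, one of the two highest being removed at each time $v_t$. Put
$$w_t(\xi)=\sum_{i\in T\setminus S_t}\Phi(B_i(v_t)-\xi),\qquad\rho_t=-w_t'.$$
Let $Q_v$ denote convolution with $N(0,v)$. For $0\le u\le t$ put $v=v_t-v_{t-u}\in[u/2,2u]$, $\bar w=Q_vw_{t-u}$ and $\bar\rho=Q_v\rho_{t-u}$. Let $\tilde w,\tilde\rho$ be defined like $w_t,\rho_t$, but with the sum over $T\setminus S_{t-u}$.

Apply Bernstein's inequality after the stopping time $v_{t-u}$, on a polynomially fine grid of values of $v$ and $\xi$, and use continuity. With high probability, for all $t,u,\xi$,
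$$|\tilde w-\bar w|\le L\sqrt{\bar w}+L^2,\qquad|\tilde\rho-\bar\rho|\le L\sqrt{\bar\rho}+L^2 .\tag{6.4}$$
In the same way, the sums over all of $T$ at any clock time $v\le2s$ are within such errors of their means, which are $s\Phi(-\xi/\sqrt{v+1})$ and minus its derivative. We assume these estimates, together with $\mathcal E$, (6.1) and (6.2).

*Step 1. For all $t$ and $\xi$, $\rho_t^2\le64(w_t+K)$.*

Use induction on $t$. Fix $\xi$, and put $k=w_t(\xi)+K$ and $u=\lceil k^{7/8}\rceil$. Then $Lk^{3/4}=o(u)$ and $L\sqrt u=o(\sqrt k)$.

If $t<u$, compare with the sums over all of $T$. The inequality $(\Phi')^2\le\Phi$ gives $\rho_t(\xi)\le3\sqrt k$.

If $t\ge u$, then $f=\sqrt{w_{t-u}+K}$ is decreasing and $|f'|\le4$. Put $a=Q_v|f'|(\xi)$, and note that $\bar\rho=2Q_v(f|f'|)$. Gaussian integration by parts and the Cauchy–Schwarz inequality give $Q_vf^2-(Q_vf)^2\ge va^2$. Therefore
$$\bar\rho^2\le64(Q_vf^2-va^2)\qquad\text{and}\qquad\bar\rho^2\le16a\,Q_vf^2 .$$
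By (6.4), $Q_vf^2\le k+u+o(u)$. Use the first inequality if $a\ge2$ and the second otherwise. In both cases $\bar\rho^2\le64(k-u/2)$. Since $\rho_t\le\tilde\rho$, (6.4) completes the induction.

*Step 2. For a small constant $c$, all $t$ and all $\xi\ge0$,*
$$w_t-\rho_t^2/c^2\le\Theta_t:=\max\{K,\ s/400-t/2\}.$$

For $t=0$ and $c$ small, the Gaussian profile gives the stronger bound $s/800$.

We next obtain a boundary condition at $\xi=0$. With high probability, more than $s/20$ of the $B_i$ exceed $\sqrt s$ at every clock time in $[0.9s,1.1s]$. So particles with $\max_{v\le2s}B_i(v)<\sqrt s$ are never removed. The reflection principle and Bernstein's inequality, applied to these particles, give $\rho_t\ge c'\sqrt s$ on $[-\sqrt s/2,\sqrt s/2]$ for all $t$.

Fix $t'$ and put $\rho=Q_v\rho_{t'}$ and $Z=Q_vw_{t'}-\rho^2/c^2$, for $0\le v\le s$. If $c$ is small, then $Z\le0$ at $\xi=0$. Also $Z\to0$ as $\xi\to\infty$, and
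$$\partial_vZ=\tfrac12\partial_\xi^2Z+(\partial_\xi\rho)^2/c^2 .$$
At an interior maximum in $\xi$ we have $\partial_\xi\rho=-c^2/2$, so $\partial_vZ\le c^2/4$ there. By the maximum principle, $\sup_{\xi\ge0}Z_+$ grows at rate at most $c^2/4$.

Now fix $t\ge1$ and $\xi\ge0$. We may assume $w_t(\xi)>K$. Take $k$ as in Step 1 and $u=\min\{t,\lceil k^{7/8}\rceil\}$. Step 1 gives $w_t(\xi+\sqrt k/20)\ge k/8$, so at least two survivors lie above $\xi+\sqrt k/20-L$. By (6.2), each of the last $u$ removed particles lies above $\xi+\sqrt k/30$ at time $v_t$. Thus $w_t=\tilde w-u+o(1)$ and $\rho_t=\tilde\rho+o(1)$ at $\xi$. By (6.4), Step 1 and the maximum principle,
$$w_t(\xi)-\rho_t(\xi)^2/c^2\le\sup_{[0,\infty)}\big(w_{t-u}-\rho_{t-u}^2/c^2\big)_++c^2u/2-u+o(k^{7/8}).$$
If $u=t$, this is at most $s/800+o(s)\le\Theta_t$. Otherwise it is at most $\Theta_{t-u}-u/2\le\Theta_t$.

*Step 3. Conclusion.*

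For $t\ge t_0$ we have $\Theta_t=K$. Define $\xi^*$ by $w_t(\xi^*)=K$; then $\xi^*\ge\sqrt s$. Integrating Steps 1 and 2 gives
$$K+c^2d^2/4\le w_t(\xi^*-d)\le(\sqrt{2K}+4d)^2,$$
the left inequality for $0\le d\le\sqrt s$ and the right one for all $d\ge0$. The number of survivors above $\xi$ lies between $w_t(\xi+L)-1$ and $2w_t(\xi)$. Hence the $3K$-th survivor lies in $[\xi^*-C\sqrt K,\xi^*]$, and regularity follows.

Finally, $w_t\le1$ at distance $L$ above the highest survivor. Integrating Step 1 from there gives $w_t\le K$ at distance one below that survivor, which proves the last claim. $\square$

**Lemma 6.3.** *With high probability, the random path admits a vector $z$ in the range of $A_T$ with the following properties. Its norm is at most $CL^{166}m/s^{5/2}$, and OMP restricted to $T$, applied to $Ax+z$, selects $k_0,\dots,k_{t_1-1}$.*

**Proof.** Use closeness with $\mu=L^2\kappa$, and call a time $t<t_1$ *tight* if some index is tied. By (6.3) and Markov's inequality, with high probability at most $L^3s\kappa$ times are tight.

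A *chain* is an increasing sequence of tight times such that the index selected at each one was close at the preceding one. An index that is the only close index is selected at once, so this happens to it at most once. Summing Lemma 3.2 over time shows that a given index has conditional probability at most $C\mu\sqrt L$ of being tied at some later time.

Stop the path if the clock bound in (6.1), or the bound $2K$ of Lemma 6.2, fails. The expected number of chains with $j$ terms is then at most $s(CK\mu\sqrt L)^{j-1}$. So with high probability every chain has at most $L$ terms.

Let $\nu(t)$ be the length of the longest chain starting at $t$, with $\nu(t)=0$ if $t$ is not tight. Put
$$z=\sum_{t<t_1}\zeta_tq_t,\qquad\zeta_t=\frac{3\kappa\,\nu(t)}{\sqrt m\,\langle A_{k_t},q_t\rangle}.$$
The $q_t$ are orthonormal, so $\|z\|\le CL\kappa(L^3s\kappa/m)^{1/2}$, which is the stated bound.

Let $\nu_i=\nu(t)$ if $i=k_t$ for some $t<t_1$, and $\nu_i=0$ otherwise. By (6.1), for $i\in T\setminus S_t$,
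$$\sqrt m\,\langle A_i,(I-P_{S_t})z\rangle=3\kappa\nu_i+O\Big(L\sum_{t'}\zeta_{t'}\Big)=3\kappa\nu_i+o(\kappa),$$
because $L^5s\kappa/\sqrt m\le L^{-11}$. Differences of the $\sqrt m\,h_i$ equal differences of scores, up to a factor in $[0.9,1.1]$.

Let $i\ne k_t$. If $i$ is close at time $t$, then $t$ is tight and $\nu(t)\ge\nu_i+1$. The gain of $3\kappa$ then overcomes the deficit of $k_t$, which is at most $1.1\kappa$. If $i$ is not close, the lead $0.9(L^2-1)\kappa$ of $k_t$ exceeds $3L\kappa+o(\kappa)$. All correlations on $T\setminus S_t$ are positive, so $k_t$ is selected. $\square$

### 6.2. Lemmas on pairs of paths

Fix a regular $S=S_t$ with $t\le t_0+\ell$, and an integer $\tau\in[\tau_0,2\ell]$. A *continuation* is any sequence of $16\tau$ distinct indices of $T\setminus S$, which we now label $k_0,k_1,\dots$. Put $E_u=\{k_0,\dots,k_{u-1}\}$, $r_u=r(S\cup E_u)$ and $Y_i(u)=Y_i(S\cup E_u)$. Define
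$$p_u=\frac s{\sqrt2}\Big(\frac{r_u}{\|r_u\|^2}-\frac{r_0}{\|r_0\|^2}\Big).$$
By Lemma 2.2, the $p_u$ lie in $W(S)^\perp$ and have orthogonal increments.

On $\mathcal E$ there are orthonormal vectors $e_k$, $k\in T$, and a number $\alpha\in[1/2,1]$ such that every continuation satisfies
$$\Big\|p_u-\alpha\sum_{k\in E_u}e_k\Big\|\le L^{-12}\sqrt\tau .\tag{6.5}$$
Indeed, $r_0-r_u=\tilde A(\tilde A^*\tilde A)^{-1}h_{E_u}(S)$ with $\tilde A=(I-P_S)A_{E_u}$. By Lemma 2.1 and regularity, this equals $\sum_{E_u}A_k+O(L^{-100}\sqrt u)$. Also $p_u=\alpha(r_u-r_0)+O(u/\sqrt s)$ with $\alpha=s/(\sqrt2\|r_0\|^2)$. Take the $-e_k$ to be the columns of the polar factor of $A_T$. In particular, the clock advances by $2\|p_u\|^2\le32\tau$, since $\alpha<0.8$.

To obtain independent variables, we pair columns. Let $C_2$ be a large constant. By regularity, for a suitable $C_3$ there are at least $100\tau$ indices with depth in $[C_2\sqrt\tau,C_3\sqrt\tau]$. Let $J$ consist of the highest $100\tau$ of them. Match these in order with the $100\tau$ lowest indices, writing $i^*$ for the partner of $i$. Regularity gives $d_{i^*}\ge c\sqrt s$. Put
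$$g_i=\sqrt{m/2}\;\Pi_t(A_i-A_{i^*}),\qquad i\in J.$$
By Lemma 3.1, given $\mathcal F_t$, these are independent standard Gaussian vectors in $W(S)^\perp$. They are independent of the pair sums and of all unpaired columns.

For a pair that the continuation does not meet, define the *barriers*
$$b_i(u)=Y_{k_u}(u)-Y_i(u)+\langle g_i,p_u\rangle,\qquad b_i^*(u)=Y_{k_u}(u)-Y_{i^*}(u)-\langle g_i,p_u\rangle .$$
We have $Y_i(u)-Y_i(0)=\sqrt{2m}\langle A_i,p_u\rangle$. Hence, for a fixed continuation, the barriers and the $p_u$ do not depend on the $g$-variables of pairs that are not met. The score of $k_u$ is at least those of $i$ and $i^*$ exactly when
$$-b_i^*(u)\le\langle g_i,p_u\rangle\le b_i(u).\tag{6.6}$$

Call the pair *calm* if it is not met and

- $b_i(u)\ge30\sqrt\tau$ and $b_i^*(u)\ge L\sqrt\tau$ for all $u<16\tau$;
- $b_i(u)\le\Lambda\sqrt\tau$ for at least half of the steps $u\in[2\tau,3\tau)$.

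The constants $C_2$ and $\Lambda$ are fixed in the next proof.

**Lemma 6.4.** *Continue from $S_t$ by an adapted rule that selects among the three highest scores. Outside $\mathcal E^c$ and an event of conditional probability $e^{-c\tau}$, at least $80\tau$ pairs are calm. A given pair that the rule never meets is calm outside $\mathcal E^c$ and an event of conditional probability $1/10$.*

**Proof.** Put $X_i(u)=B_i(v_{t+u})-B_i(v_t)$, and call $X_i(u)-d_i$ the height of $i$. The variables $\omega_i=\max_{v\le32\tau}|B_i(v_t+v)-B_i(v_t)|$ are independent, with $\mathbb P(\omega_i>d)\le2e^{-d^2/(64\tau)}$. Call $i$ slow if $\omega_i\le30\sqrt\tau$.

By regularity and Chernoff's bound, the following hold with probability $1-e^{-c\tau}$.

- At least $20\tau$ slow indices have depth at most $C\sqrt\tau$. So every selected index has height at least $-C'\sqrt\tau$.
- At most $\tau/2$ indices ever reach height $C''\sqrt\tau$. Indeed, the expected number is at most $3K+C\tau e^{-C''^2/64}\le\tau/4$ for large $C''$.
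- At least $96\tau$ pairs consist of slow indices.

For a pair that is not met,
$$b_i(u)=\operatorname{height}(k_u)+d_i-\tfrac12\big(X_i(u)+X_{i^*}(u)\big),$$
and the same holds for $b_i^*(u)$ with $d_{i^*}$ in place of $d_i$. Take $C_2=C'+60$ and $\Lambda=C''+C_3+30$. Then every slow pair that is not met is calm. At most $16\tau$ pairs are met, and a given pair is slow with probability above $0.99$. $\square$

The next lemma is deterministic. Primes refer to a second continuation.

**Lemma 6.5.** *Let $(p_u)$ and $(p'_u)$ start at zero, have orthogonal increments, and satisfy (6.5) with the same $e_k$ and $\alpha$. Let $b_u,b'_u\in[30\sqrt\tau,\infty]$, and suppose each of these sequences is at most $\Lambda\sqrt\tau$ somewhere in $[2\tau,3\tau)$. Put*
$$M(g)=\max_{u<4\tau}\big(\langle g,p_u\rangle-b_u\big),\qquad M'(g)=\max_{u<4\tau}\big(\langle g,p'_u\rangle-b'_u\big).$$
*Let $\Omega$ be the set of $g$ for which $\langle g,p_u\rangle$ and $\langle g,p'_u\rangle$ are at least $-L\sqrt\tau$ for all $u$, and at most zero for $u\ge4\tau$. Then:*

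(a) $\gamma(\Omega\cap\{0<M<\kappa\})\ge c\kappa/\sqrt\tau$;

(b) *if $|E'_\tau\setminus E_{4\tau}|\ge\tau/\tau_0$, then $\gamma(\Omega\cap\{MM'<0\})\ge c/\sqrt{\tau_0}$.*

**Proof.** Divide all $p_u,p'_u,b_u,b'_u$ by $\sqrt\tau$, and put $\epsilon=\tau_0^{-1/2}$. Write $e(F)=\sum_{k\in F}e_k$ and $D=E'_\tau\setminus E_{4\tau}$. Define
$$f_1=\frac{e(E_{2\tau}\setminus E'_\tau)}{\sqrt\tau},\qquad f_2=\frac{e((E_{4\tau}\cup E'_{4\tau})\setminus E_{3\tau})}{\sqrt\tau},\qquad f_3=\frac{e(D)}{\sqrt{|D|}},$$
except that $f_3=0$ in (a). Choose $u^*\in[2\tau,3\tau)$ with $b_{u^*}\le\Lambda$. By (6.5), the following hold up to errors $O(L^{-12})=o(\epsilon)$.

- The inner products of $f_1,f_2,f_3$ with any $p_u$ or $p'_u$ lie in $[0,2]$, $[0,5]$ and $[0,1]$ respectively.
- $\langle f_1,p_{u^*}\rangle\ge1/2$, and $\langle f_1,p'_u\rangle=0$ for $u\le\tau$.
- $\langle f_2,p_{u^*}\rangle=0$, and $\langle f_2,p_u\rangle,\langle f_2,p'_u\rangle\ge1/2$ for $u\ge4\tau$.
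- $\langle f_3,p_u\rangle=0$ for $u<4\tau$, and in (b), $\langle f_3,p'_u\rangle\ge\epsilon/2$ for $u\ge\tau$.

Let $\Omega_0$ be the set of $g$ whose inner products with all $p_u,p'_u$ and $f_1,f_2,f_3$ are at most $20$ in absolute value. Kolmogorov's inequality gives $\gamma(\Omega_0)\ge1/2$. Put $\Lambda_1=2\Lambda+50$. For $g\in\Omega_0$ consider the rectangle
$$g(a,b)=g+af_1-(4\Lambda_1+50)f_2+bf_3,\qquad0\le a\le\Lambda_1,\quad0\le b\le1 .$$
It lies in $\Omega$.

The function $a\mapsto M(g(a,0))$ is convex and $3$-Lipschitz. It is at most $-1$ at $a=0$ and at least $1$ at $a=\Lambda_1$. So it has a unique zero $a_0\in[1/3,\Lambda_1-1/3]$, and $|M(g(a,0))|\ge|a-a_0|/\Lambda_1$. In (a), the desired event therefore occupies area at least $\kappa/(3\sqrt\tau)$ in the rectangle.

In (b), $M(g(a,b))=M(g(a,0))+o(\epsilon)$. So $M$ has the sign of $a-a_0$ unless $|a-a_0|=o(\epsilon)$. The terms of $M'$ with $u<\tau$ are negative throughout the rectangle. Hence $M'$ has the sign of the maximum $M''$ of its remaining terms.

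The function $M''$ is $3$-Lipschitz in $a$, and increases in $b$ with slope at least $\epsilon/3$. Thus $|M''(g(a_0,b))|\ge\epsilon/12$ for a set of $b$ of measure at least $1/2$. For these $b$, the sign of $M'$ is constant on $|a-a_0|<\epsilon/36$, while $M$ changes sign. So $\{MM'<0\}$ occupies area at least $c\epsilon$.

Finally, integrate over $g\in\Omega_0$ and use Fubini's theorem. On $\Omega_0$, each shift $g\mapsto g(a,b)$ changes the Gaussian density by a bounded factor. $\square$

A step is *greedy* if it selects the highest score. A continuation is *tame* if it has at most $L^2\tau/\tau_0$ nongreedy steps and at least $80\tau$ calm pairs. For two continuations put
$$\Delta(\tau)=\max\{|E_\tau\setminus E'_{4\tau}|,\ |E'_\tau\setminus E_{4\tau}|\}.$$

**Lemma 6.6.** *Outside $\mathcal E^c$ and an event of conditional probability $e^{-cL^{11}}$ given $\mathcal F_t$, any two tame continuations satisfy*
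$$\Delta(\tau)\ge\tau/\tau_0\quad\Longrightarrow\quad\Delta(4\tau)\ge4\tau/\tau_0 .$$

**Proof.** Suppose that two tame continuations violate this on $\mathcal E$. Let $\Gamma_i$ be the set of $g$ satisfying (6.6), in place of $g_i$, at all greedy steps $u<16\tau$ of the first. Let $\Gamma'_i$ be the corresponding set for the greedy steps $u<4\tau$ of the second.

At least $60\tau$ pairs are calm for both continuations. Apply Lemma 6.5(b) to each of them, with infinite barriers at nongreedy steps. Note that $\Omega\cap\{M<0<M'\}\subset\Gamma_i\setminus\Gamma'_i$, and that a symmetric inclusion holds with the roles reversed. After exchanging the continuations if necessary, we obtain
$$\sum_{i\in J'}\gamma(\Gamma_i\setminus\Gamma'_i)\ge c\tau/\sqrt{\tau_0}.\tag{6.7}$$
Here $D=E'_{4\tau}\setminus E_{16\tau}$, and $J'$ indexes the pairs disjoint from $E_{16\tau}\cup D$. By assumption, $|D|<4\tau/\tau_0$.

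Record $D$ and, for each continuation, the list of its nongreedy steps with the indices selected there. There are at most $\exp(CL^3\tau/\tau_0)$ records. Fix one. It determines the first continuation from $A_T$: follow its list, and be greedy at all other steps.

Condition on $\mathcal F_t$, on this continuation, and on all of $A_T$ except the $g_i$, $i\in J'$. For a given value of the continuation, the only constraints on these variables are $g_i\in\Gamma_i$. So they are independent, with laws $\gamma(\cdot\mid\Gamma_i)$.

The first $4\tau$ steps of the second continuation can now be reconstructed from the conditioned data: follow its list, and otherwise be greedy within $E_{16\tau}\cup D$. Hence the sets $\Gamma'_i$ and the validity of (6.7) are determined too. The unlisted steps are greedy in all of $T$ only if $g_i\in\Gamma'_i$ for every $i\in J'$. Under (6.7), this has probability at most
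$$\prod_{i\in J'}\big(1-\gamma(\Gamma_i\setminus\Gamma'_i)\big)\le\exp(-c\tau/\sqrt{\tau_0}).$$
Since $L^3=o(\sqrt{\tau_0})$ and $\tau\ge\tau_0$, a union bound over records completes the proof. $\square$

Call a fork of a path a *seed* if the index rejected there is not selected during the $4\tau_0$ steps starting at the fork.

**Lemma 6.7.** *With high probability, the random path has at least $H$ seeds in $[t_0,t_0+\ell]$.*

**Proof.** Divide this interval into blocks of length $16\tau_0$. With high probability, at the start $t$ of every block, $S_t$ is regular and $\mathbb P(\mathcal E^c\mid\mathcal F_t)\le s^{-3}$. Condition on such an $\mathcal F_t$.

Take $\tau=\tau_0$, fix $i\in J$, and let $\pi$ be the continuation that is greedy among the indices other than $i$ and $i^*$. This continuation, its vectors $p_u$ and its barriers for the pair are independent of $g_i$. By Lemma 6.4, with probability at least $1/2$ the pair is calm and (6.5) holds along $\pi$ for some orthonormal family. This event does not involve $g_i$.

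Apply Lemma 6.5(a), with both continuations equal to $\pi$. With probability at least $c\kappa/\sqrt{\tau_0}$, the following all occur:

- $i^*$ never exceeds the index selected by $\pi$;
- $i$ never exceeds that index by $\kappa$ or more;
- $i$ does exceed it at some step $u<4\tau_0$.

Then $\pi$ is a possible continuation of the random path, and that step is a seed.

By (6.3), the probability that $\pi$ has two or more forks after its first step is at most $(C\tau_0\kappa\sqrt L)^2+s^{-3}=o(\kappa/\sqrt{\tau_0})$. Otherwise the coins follow $\pi$ with probability at least $1/4$.

So, with conditional probability at least $c\kappa/\sqrt{\tau_0}$, the block contains a seed that is recognizable by the end of the block. These probabilities sum to at least $c\kappa\ell\tau_0^{-3/2}\ge cL^{50}m/s$. Chernoff's bound for adapted indicators proves the lemma. $\square$

### 6.3. Proof of Theorem 4.3

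Given $A_T\in\mathcal E$, call a leaf of the tree *good* if it has the following properties.

1. $S_t$ is regular for $t_0\le t\le t_1$.
2. For $t_0\le t\le t_0+\ell$ and $\tau_0\le\tau\le2\ell$, its next $16\tau$ steps form a tame continuation, and the conclusion of Lemma 6.6 holds at $S_t$.
3. It has at least $H$ seeds in $[t_0,t_0+\ell]$.
4. The conclusion of Lemma 6.3 holds for it.

By (6.3) and Chernoff's bound, apart from $\mathcal E^c$, a window of $16\tau$ steps contains more than $L^2\tau/\tau_0$ forks with probability at most $e^{-cL^2}$. Together with Lemmas 6.2–6.4, 6.6 and 6.7, this shows that the random path is good with high probability. Give each leaf its probability $2^{-\#\text{forks}}$ as weight. With high probability over $A_T$, the good leaves have total weight at least $1/2$. Fix such an $A_T$.

Suppose two good leaves part at a time $t\in[t_0,t_0+\ell]$ that is a seed for one of them. Then $\Delta(\tau_0)\ge1$. By property 2 and induction, $\Delta(\tau)\ge\tau/\tau_0$ for all $\tau=4^j\tau_0\le2\ell$. Choosing $\tau\le t_1-t<4\tau$ gives
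$$|S_{t_1}\triangle S'_{t_1}|\ge\Delta(\tau)\ge\ell/(4\tau_0).\tag{6.8}$$

Let $\mathcal N$ be a maximal family of sets $S_{t_1}$ of good leaves whose symmetric differences all have size at least $\ell/(8\tau_0)$. Assign each good leaf to a member of $\mathcal N$ at smaller distance from its own set $S_{t_1}$. By (6.8), the subtree spanned by one class does not branch at any of the seeds in property 3 of any of its leaves.

Thus a leaf that passes $j$ branchings of this subtree has weight at most $2^{-H}2^{-j}$. The numbers $2^{-j}$ sum to one over the class, by Kraft's identity. Each class therefore has weight at most $2^{-H}$, and
$$|\mathcal N|\ge2^{H-1}.$$

For distinct $S,S'\in\mathcal N$, regularity shows that $A_T^*(r(S)-r(S'))$ has entries of magnitude at least $0.9$ on $S\triangle S'$. Hence $\|r(S)-r(S')\|\ge c\sqrt{\ell/\tau_0}$. Also $\|r(S)\|\le2\sqrt s$.

Fix $j\notin T$. The column $A_j$ is independent of $A_T$, and so of $\mathcal N$. By (G2) with $\lambda=L$, with high probability some $S\in\mathcal N$ satisfies
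$$\langle A_j,r(S)\rangle\ge c\sqrt{\frac{H\ell}{m\tau_0}}-2L\sqrt{\frac sm}\ge c\sqrt L-o(1)>3 .$$

Take a good leaf through $S$, and let $z$ be the vector given by property 4. Then $\|z\|\le CL^{166}m/s^{5/2}=o(1)$. On input $Ax+z$, OMP either leaves $T$ during its first $t_1$ iterations or selects exactly $S$.

In the second case, every remaining index of $T$ has correlation $1+o(1)$ with the residual. With high probability $\|A_j\|\le2$, so $j$ has correlation greater than $2$. The next selection is then outside $T$. In both cases OMP does not succeed, which proves the theorem. $\square$
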